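# STABLE LIST RECOVERY IN DCT AND LOCAL BASES BEYOND THE PROSPARSE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal may have several sparse representations in a union of two bases, and one would like to compute all of them. For the DCT and one-level Haar bases of size $N$, the ProSparse algorithm does so for noiseless signals made of $K_p$ cosines and $K_q$ Haar atoms with $3K_pK_q+K_q<N$.

We show that $K_pK_q$ can be as large as $CN$, for any fixed constant $C$, in the presence of arbitrary noise of norm at most $\eta$. A deterministic polynomial-time algorithm, working in exact real arithmetic, returns a list that comes within $70\eta$ of every such representation, provided that either its atoms have a polynomially bounded condition number or its norm is at most a polynomial multiple of $\eta$. The result holds for the DCT in any fixed number of dimensions, paired with any orthonormal basis with boundedly many non-zero entries per row and column. For the one-dimensional DCT-Haar pair the proviso is automatic when $2K_pK_q<N$, whereas at $2K_pK_q=N$ there can be infinitely many solutions. The degree of the polynomial depends on $C$ and is much larger than that of ProSparse.

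***Index Terms***— Sparse representation, union of bases, list decoding, stability, additive energy.

## 1. INTRODUCTION

Cosines describe the oscillatory part of a signal economically, and short wavelets do the same for its isolated details. A signal with both kinds of features is best expanded in the union of the two bases. The expansion is then no longer unique, and in practice it has to be computed from inexact samples.

Let $D=[\Phi,\Psi]$ be the union of two orthonormal bases of $\mathbb C^N$. A vector $x\in\mathbb C^{2N}$ is $(K_p,K_q)$-sparse if its two halves have at most $K_p$ and $K_q$ non-zero entries. Given $y$ and $\eta\ge0$, we look for all sparse $x$ such that

$$\|y-Dx\|\le\eta, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. For $\eta=0$, a solution with fewer than $1/\mu(D)$ atoms is unique, $\mu(D)$ being the mutual coherence [1], [2]. Convex relaxation recovers it stably under somewhat stronger coherence conditions [3], [4].

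Algebraic methods reach past uniqueness. ProSparse, due to Dragotti and Lu [5], lists all exact solutions with $K_pK_q<N/2$ in the Fourier and canonical bases. Oñativia, Lu and Dragotti [6] obtained the bound $3K_pK_q+K_q<N$ for the DCT and Haar bases, which is the result we improve. Later work treats random supports [7], and gives noise conditions for a variant of ProSparse in the Fourier and canonical bases [8]. In the related setting of exact interpolation at chosen points, Kaltofen and Yang [9] list the sums of $K_p$ Chebyshev polynomials that fit $\lfloor 3K_q/2+2\rfloor K_p$ values with at most $K_q$ errors. The worst-case bounds of [5], [6], [9] all keep $K_pK_q$ below a specific fraction of the number of samples. Abo Khamis, Gilbert, Ngo and Rudra [10] studied the number of supports of solutions to (1), and asked for polynomial-time listing algorithms. With noise this number can be superpolynomial even for a single basis [10], so we list solutions up to a distance proportional to $\eta$.

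In this paper $\Phi$ is a DCT in a fixed number of dimensions and $\Psi$ has boundedly many non-zero entries per row and column. Write $\sigma(x)$ for the minimum of $\|Dv\|$ over unit vectors $v$ supported in the support of $x$, with $\sigma(0)=1$. Our main result, Proposition 4, applies to any fixed $C$. In time polynomial in $N$ and a parameter $\kappa$, it approximates to within $70\eta$ every solution of (1) that satisfies $K_pK_q\le CN$ and

$$\sigma(x)\ge1/\kappa\qquad\text{or}\qquad\|x\|\le\kappa\eta. \tag{2}$$

To our knowledge, no earlier polynomial-time algorithm is stable in this range of sparsities for such general supports and amplitudes. For the dictionary of [6] we prove that $2K_pK_q<N$ implies $\sigma(x)\ge1/(4N^2)$. In that range, which contains the range of [6], no further assumption is needed. We do not improve the $\mathcal O(N^3)$ running time of [6].

Section 2 recalls the known results, Section 3 builds the algorithm, and Section 4 specialises it to the DCT-Haar pair.

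## 2. PROSPARSE AND ADDITIVE ENERGY

### 2.1. DCT and Haar bases

The DCT matrix $U_N$ has entries $\alpha_\ell\cos[\pi(2n+1)\ell/(2N)]$ for $0\le n,\ell<N$, where $\alpha_0=\sqrt{1/N}$ and $\alpha_\ell=\sqrt{2/N}$ otherwise. For even $N$, the one-level Haar matrix $H_N$ has columns $(e_{2i}\pm e_{2i+1})/\sqrt2$, where the $e_n$ are the canonical vectors.

**Proposition 1.** [6] *For $D=[U_N,H_N]$, all $(K_p,K_q)$-sparse solutions of $y=Dx$ with $3K_pK_q+K_q<N$ can be computed in $\mathcal O(N^3)$ operations.*

The proof applies Prony's method to $3K_p$ consecutive samples that no Haar atom touches. For larger sparsities such a window need not exist. We will use the arithmetic of the cosines in another way, to restrict where a sparse sum of them can be large.

### 2.2. Sets with large additive energy

Let $X$ be a non-empty subset of a finite abelian group $G$. Its additive energy $E(X)$ is the number of solutions of $n_1+n_2=n_3+n_4$ in $X$. A coset progression of dimension $k$ is a set

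$$G_0+\{g_0+l_1g_1+\dots+l_kg_k:\ 0\le l_i<L_i\},$$

where $G_0$ is a subgroup.

**Proposition 2.** [11], [12] *There is an absolute constant $c$ with the following property. If $M\ge2$ and $E(X)\ge|X|^3/M$, then some coset progression of dimension at most $M^c$ and size at most $\exp(M^c)|X|$ contains at least $M^{-c}|X|$ points of $X$.*

This combines two theorems. The Balog–Szemerédi–Gowers theorem [11, Sec. 2.5] gives $X'\subseteq X$ with $|X'|\ge M^{-O(1)}|X|$ and $|X'+X'|\le K|X'|$, where $K=M^{O(1)}$. By the Green–Ruzsa theorem [12, Thm. 1.1], $X'$ lies in a coset progression of dimension $O(K^4\log(K+2))$ and size at most $\exp(O(K^4\log^2(K+2)))|X'|$.

## 3. EXTENSION TO NOISY SIGNALS AND LARGER SPARSITIES

Fix integers $\nu,L\ge1$ and a real number $C\ge1$. Let $\Phi=U_{N_1}\otimes\dots\otimes U_{N_\nu}$ with $N=N_1\cdots N_\nu$, and let $\Psi$ be unitary with at most $L$ non-zero entries in each row and column. This includes the Haar basis for signals or images, with any fixed number of levels. Put

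$$B=\sqrt{2^\nu LC}.$$

Constants in $\mathcal O(\cdot)$ depend only on $\nu,L,C$. We write $\mathrm{poly}(B)$ for a quantity bounded by an absolute power of $B$, and $\gamma$ for an exponent of that size, which may change from line to line. We count exact operations on real numbers. As in [5], a singular value decomposition is assigned polynomial cost.

### 3.1. Weighting the two bases

The algorithm is run for each pair $1\le K_p,K_q\le N$ with $K_pK_q\le CN$, so we fix one such pair. From now on *sparse* means $(K_p,K_q)$-sparse, and an index set is *admissible* if it is the support of a sparse vector. We write $d_j$ for the columns of $D$, and $z_J$ for the vector $z$ with its entries outside $J$ set to zero.

Give index $j$ the weight $w_j=1/K_p$ in the first half and $w_j=1/K_q$ in the second, and let $w(J)=\sum_{j\in J}w_j$. Then $w_j\ge1/N$, and admissible sets have weight at most 2. Define

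$$\|z\|_{1,w}=\sum_j\sqrt{w_j}\,|z_j|,\qquad\|z\|_{\infty,w}=\max_j\frac{|z_j|}{\sqrt{w_j}}.$$

If $z$ is supported on $J$, then $\|z\|_{1,w}\le\sqrt{w(J)}\,\|z\|\le w(J)\|z\|_{\infty,w}$.

We have $DD^*=2I$. The interference between the bases is described by the Hermitian unitary matrix

$$A=D^*D-I=\begin{bmatrix}0&\Phi^*\Psi\\ \Psi^*\Phi&0\end{bmatrix}.$$

Its entries have modulus at most $\sqrt{2^\nu L/N}$, so $|A_{jk}|\le B\sqrt{w_jw_k}$. Hence

$$\|Az\|=\|z\|,\qquad\|Az\|_{\infty,w}\le B\|z\|_{1,w},\qquad\|A_{\Omega\Omega}\|_F\le B\,w(\Omega), \tag{3}$$

where $A_{\Omega\Omega}$ is a principal submatrix and $\|\cdot\|_F$ is the Frobenius norm.

For $0<\epsilon\le1$, a cubic grid gives an explicit $\epsilon$-net, with at most $(5\sqrt m/\epsilon)^{2m}$ points, for the unit ball of a complex space of dimension $m\ge1$.

Let $\operatorname{thr}(u)$ keep the $K_p$ largest entries of the first half of $u$ and the $K_q$ largest of the second. The next lemma is a weighted form of the usual pruning estimate [13], [14].

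**Lemma 1.** *If $x$ is sparse and $u=x+u_1+u_2$, then $\|\operatorname{thr}(u)-x\|\le2\|u_1\|+4\|u_2\|_{\infty,w}$.*

*Proof.* The union $J$ of the supports of $x$ and $\operatorname{thr}(u)$ has weight at most 4. Since $\operatorname{thr}(u)$ is a best sparse approximation of $u$, we have $\|u_J-\operatorname{thr}(u)\|\le\|u_J-x\|$. Therefore $\|\operatorname{thr}(u)-x\|\le2\|(u_1+u_2)_J\|$, which gives the claim. $\square$

### 3.2. Covering the interference

We first show that polynomially many small sets suffice to cover the places where a sparse trigonometric sum concentrates. The energy estimate in the proof is a known application of Hölder's inequality. See [15] for large spectra and [16] for uncertainty principles.

**Lemma 2.** *Let $G$ be a product of $\nu$ cyclic groups, let $p,q\ge1$ satisfy $pq\le LC|G|$, and let $t\in(0,1)$ with $1/t=\mathrm{poly}(B)$. In $\mathcal O(|G|^\gamma)$ operations one can list subsets of $G$, each of size $\mathcal O(q)$, with the following property. For every linear combination $f$ of at most $p$ characters, some listed set $\Gamma$ satisfies $\|f_J\|\le t\|f\|$ for all $J\subseteq G\setminus\Gamma$ with $|J|\le q$.*

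*Proof.* Normalise $\|f\|=1$, and let $\hat f$ be the unitary Fourier transform. By Cauchy–Schwarz, $|f|^2\le p/|G|\le LC/q$ everywhere. The set $X_0=\{|f|^2>t^2/(2q)\}$ has at most $2q/t^2$ points. It suffices that $\Gamma$ cover all but $t^2q/(2LC)$ of them, for then $\|f_J\|^2\le t^2/2+t^2/2$.

Let $X\subseteq X_0$ have more than $t^2q/(2LC)$ points. Let $g=f/|f|$ on $X$ and $g=0$ elsewhere. Then

$$\frac{t|X|}{\sqrt{2q}}\le|\langle f,g\rangle|\le\|\hat f\|_{4/3}\|\hat g\|_4\le p^{1/4}\Big(\frac{E(X)}{|G|}\Big)^{1/4}.$$

Thus $E(X)\ge|X|^3/M$ with $M=8(LC)^2/t^6=\mathrm{poly}(B)$. By Proposition 2, a coset progression of dimension $\mathrm{poly}(B)$ and size $\mathcal O(q)$ covers at least $q/\mathrm{poly}(B)$ points of $X$. Apply this repeatedly to the uncovered part of $X_0$. After $\mathrm{poly}(B)$ rounds that part is small enough.

A subgroup of $G$ has a generating set of size $\nu$, and the lengths $L_i$ can be taken at most $|G|$. There are therefore at most $|G|^{\nu+1+2k}$ coset progressions of dimension at most $k$, and each can be built in polynomial time. We list all unions of progressions that obey the above bounds on number, dimension and size. $\square$

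Set $\delta=1/64$, $\tau=\delta/B$ and $t_0=\tau/4$.

**Lemma 3.** *In $\mathcal O(N^\gamma)$ operations one can build a family $\mathcal G$ of index sets of weight $\mathcal O(1)$ with the following property. For every $(2K_p,2K_q)$-sparse $z$, some $\Gamma\in\mathcal G$ satisfies $\|(Az)_{S\setminus\Gamma}\|\le t_0\|z\|$ for all admissible $S$.*

*Proof.* Let $G=\prod_i\mathbb Z_{4N_i}$ and $\chi(k,m)=\exp\big(2\pi\mathrm i\sum_ik_im_i/(4N_i)\big)$. With operations on multi-indices taken componentwise,

$$\Phi_{n\ell}=\frac{c_\ell}{2^\nu\sqrt N}\sum_{s\in\{\pm1\}^\nu}\chi(s\ell,2n+1),\qquad1\le c_\ell\le2^{\nu/2}.$$

For each $s$, the maps $\ell\mapsto s\ell$ and $n\mapsto s(2n+1)$ are injective into $G$. Write $z=(a,b)$, so that $Az=(\Phi^*\Psi b,\Psi^*\Phi a)$. We use Lemma 2 twice, with $t=8^{-\nu/2}t_0$. Both times $pq=2^{\nu+1}LK_pK_q\le LC|G|$.

The vector $\Psi b$ has at most $2LK_q$ non-zero entries. Hence $(\Phi^*\Psi b)_\ell=c_\ell f_1(\ell)$, where $f_1$ combines at most $p=2^{\nu+1}LK_q$ characters and $\|f_1\|\le2^\nu\|b\|$. Taking $q=K_p$ gives a set $\Gamma_1$ of $\mathcal O(K_p)$ frequencies. Any $K_p$ entries of $\Phi^*\Psi b$ outside $\Gamma_1$ have norm at most $t_0\|b\|$.

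Similarly $(\Phi a)_n=f_2(2n+1)$, where $f_2$ combines at most $p=2^{\nu+1}K_p$ characters and $\|f_2\|\le8^{\nu/2}\|a\|$. Taking $q=LK_q$ gives a set of $\mathcal O(K_q)$ samples. Let $\Gamma_2$ consist of the $\mathcal O(K_q)$ atoms of $\Psi$ that touch this set. Any $K_q$ other atoms are orthonormal, and they are supported on at most $LK_q$ samples outside the set. The corresponding entries of $\Psi^*\Phi a$ thus have norm at most $t_0\|a\|$.

Let $\mathcal G$ consist of all the sets $\Gamma_1\cup\Gamma_2$ arising from the two lists. $\square$

### 3.3. Refining an estimate

For the rest of Section 3, $x$ is an arbitrary sparse solution of (1), $S$ is its support and $e=y-Dx$. The procedures never use $x$, which appears only in their analysis. For any vector $v$ we can compute

$$u(v)=D^*y-Av=x+A(x-v)+D^*e,\qquad\text{where }\|D^*e\|\le\sqrt2\,\eta. \tag{4}$$

Iterative hard thresholding [13] replaces $v$ by $\operatorname{thr}(u(v))$. Here the term $A(x-v)$ is too large for that to converge. On a set of bounded weight, however, $A$ has few large eigenvalues, so we can search their eigenspace exhaustively, as in the subspace enumeration method of [17].

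**Lemma 4.** *Given a sparse $\hat x$, a radius $\rho>0$ and a set $\Omega\supseteq\operatorname{supp}\hat x$, one can compute a collection of sparse candidates, each in polynomial time, with the following property. Suppose that $\|x-\hat x\|\le\rho$, that $\rho\ge70\eta$, and that*

$$x_{\Omega^c}=s+s'\quad\text{with}\quad\|s\|_{1,w}\le\tau\rho,\quad\|s'\|\le\sqrt2\,\eta. \tag{5}$$

*Then some candidate is within $\rho/2$ of $x$. There are $\mathcal O(1)$ candidates if $w(\Omega)=\mathcal O(1)$, and at most $\exp(\mathrm{poly}(B))$ if $w(\Omega)\le2$.*

*Proof.* By (3), at most $4B^2w(\Omega)^2/\delta^2$ eigenvalues of $A_{\Omega\Omega}$ exceed $\delta/2$ in modulus. Take a $(\delta\rho/2)$-net of the ball of radius $\rho$ in the span of their eigenvectors. For each point $g$ of the net compute

$$v=\operatorname{thr}\big(u(\hat x)_\Omega-g\big),$$

and return the candidate $\operatorname{thr}(u(v))$. The bounds on the number of candidates follow from the size of the net.

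Let $z=x-\hat x$, so that $z_{\Omega^c}=s+s'$. Some $g$ satisfies $\|A_{\Omega\Omega}z_\Omega-g\|\le\delta\rho$. For this $g$,

$$u(\hat x)_\Omega-g=x_\Omega+\big[A_{\Omega\Omega}z_\Omega-g+(As'+D^*e)_\Omega\big]+(As)_\Omega.$$

The bracket has norm at most $\delta\rho+2\sqrt2\eta$, and $\|As\|_{\infty,w}\le\delta\rho$. Lemma 1 gives $\|v-x_\Omega\|\le6\delta\rho+4\sqrt2\eta$. Next,

$$u(v)=x+\big[A(x_\Omega-v)+As'+D^*e\big]+As.$$

By Lemma 1 again, the candidate is within $16\delta\rho+12\sqrt2\eta\le\rho/4+17\eta\le\rho/2$ of $x$. $\square$

Condition (5) can always be enforced by searching $\mathcal G$. Doing so at every scale would be too costly, but a bounded number of searches is enough.

**Proposition 3.** *Let $\hat x$ be sparse and let $R_0\ge R_1\ge70\eta$, with $R_1>0$. There is a procedure $\mathrm{Refine}(\hat x,R_0,R_1)$ that returns a list of sparse vectors in $\mathcal O((NR_0/R_1)^\gamma)$ operations. Every sparse solution $x$ of (1) with $\|x-\hat x\|\le R_0$ is within $R_1$ of a member of the list.*

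*Proof.* We go through the scales $\rho=R_0,R_0/2,\dots$ that exceed $R_1$. There are $n=\lceil\log_2(R_0/R_1)\rceil$ of them. At each scale we replace the current estimate $\hat x$ by a candidate from Lemma 4, in one of two ways. Suppose that $z=x-\hat x$ has norm at most $\rho$.

A *plain step* uses $\Omega=\operatorname{supp}\hat x$. It halves the radius if $\|x_{\Omega^c}\|_{1,w}\le\tau\rho$.

A *covering step* first computes $\bar z=u(\hat x)-\hat x=z+Az+D^*e$. The branch is dropped if $\|\bar z\|>3\rho$, which cannot happen when $\|z\|\le\rho$. The set $V=\{j:|\bar z_j|>t_0\rho\sqrt{w_j}\}$ then has weight at most $9/t_0^2$. We try $\Omega=\operatorname{supp}\hat x\cup V\cup\Gamma$ for all $\Gamma\in\mathcal G$. For the set $\Gamma$ that Lemma 3 assigns to $z$, put $s=(\bar z-Az)_{S\setminus\Omega}$ and $s'=-(D^*e)_{S\setminus\Omega}$. Then $x_{\Omega^c}=s+s'$ and

$$\|s\|_{1,w}\le2t_0\rho+\sqrt2\,t_0\rho\le\tau\rho.$$

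So (5) holds, and a covering step always halves the radius.

Follow successful candidates, using a covering step only when the condition for a plain step fails. Let $\xi_j=|x_j|/\sqrt{w_j}$. At a scale where it fails,

$$\sum_{j\notin\operatorname{supp}\hat x}w_j\xi_j>\tau\rho\qquad\text{and}\qquad\sum_{j\notin\operatorname{supp}\hat x}w_j\xi_j^2\le\rho^2.$$

The indices with $\xi_j\le\tau\rho/8$ contribute at most $\tau\rho/4$ to the first sum, and so do those with $\xi_j\ge4\rho/\tau$. By Cauchy–Schwarz,

$$w\big(\{j\in S:\ \tau\rho/8<\xi_j<4\rho/\tau\}\big)>\tau^2/4.$$

A given index lies in this set for at most $1+\log_2(32/\tau^2)$ scales, and $w(S)\le2$. The path therefore uses at most

$$k=8\tau^{-2}\big(1+\log_2(32/\tau^2)\big)=\mathrm{poly}(B)$$

covering steps.

The procedure explores all paths with at most $k$ covering steps and returns their final estimates. The number of paths is at most $2^n\exp(n\,\mathrm{poly}(B))\,\mathcal O(N^\gamma)^k$, which gives the stated cost. $\square$

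### 3.4. Finding new atoms

Proposition 3 suffices when $\|x\|/\eta$ is polynomially bounded. To allow any dynamic range, including $\eta=0$, we identify atoms of $x$ and project them out. Put

$$\alpha=\frac1{100B},\qquad\beta=\frac{\alpha^2}{16},\qquad\epsilon_1=\frac{\alpha^2}2,\qquad\epsilon_2=\frac{\alpha^3}4.$$

Let $\Pi_\Omega$ be the orthogonal projector onto the span of the atoms indexed by $\Omega$. We call $z$ *$\epsilon$-peaked* if $z\ne0$ and

$$7B^2\|z\|_{1,w}+\sqrt N\,\eta\le\epsilon\|z\|.$$

The index $j(\Omega)$ below is chosen by a reweighted version of the rule of Orthogonal Matching Pursuit [18]. Note that $\Omega$ need not be contained in $S$.

**Lemma 5.** *Let $\Omega$ be a proper subset of the indices with $w(\Omega)\le3$. From $y$ and $\Omega$ one can compute, in polynomial time, an index $j(\Omega)\notin\Omega$ and a family $\mathcal J(\Omega)$ of at most $\exp(\mathrm{poly}(B))$ sets, such that the following hold whenever $z=x_{\Omega^c}$ is $\epsilon_1$-peaked.*

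*(a) If $\|\Pi_\Omega Dz\|\le3\alpha\|z\|$, then $j(\Omega)\in S$.*

*(b) Some $J\in\mathcal J(\Omega)$ satisfies $J\subseteq S\setminus\Omega$ and $\|z-z_J\|\le\alpha\|z\|/5$.*

*Proof.* Let $D_\Omega$ be the submatrix of columns indexed by $\Omega$. Split $\Pi_\Omega=\Pi'+\Pi''$, where $\Pi''$ projects onto the left singular vectors of $D_\Omega$ with squared singular value at least $1/2$. Since $D_\Omega^*D_\Omega=I+A_{\Omega\Omega}$, (3) gives $\operatorname{rank}\Pi'\le36B^2$. For $j\notin\Omega$,

$$\|\Pi''d_j\|^2\le2\|D_\Omega^*d_j\|^2\le6B^2w_j. \tag{6}$$

Let $r=(I-\Pi_\Omega)y$, and let $\mathcal V$ be the span of $r$ and the range of $\Pi'$. Let $\Pi_{\mathcal V}$ be the projector onto $\mathcal V$, and define $h_j=(w_j+\|\Pi_{\mathcal V}d_j\|^2)^{1/2}$. As $DD^*=2I$,

$$\sum_{j\in S}h_j^2\le2+2\dim\mathcal V\le81B^2. \tag{7}$$

Put $\theta=\Pi'Dz\in\mathcal V$. From $r=(I-\Pi_\Omega)(Dz+e)$ we get

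$$r+\theta=(I-\Pi'')Dz+(I-\Pi_\Omega)e.$$

In particular $\|r+\theta\|\le\sqrt2\|z\|+\eta\le2\|z\|$. Since $d_j^*Dz=z_j+(Az)_j$, (3) and (6) give, for $j\notin\Omega$,

$$|d_j^*(r+\theta)-z_j|\le(B+6B^2)\sqrt{w_j}\,\|z\|_{1,w}+\eta\le\epsilon_1h_j\|z\|. \tag{8}$$

The last step uses $w_j\ge1/N$.

(a) Let $j(\Omega)$ maximise the score $|d_j^*r|/h_j$ over $j\notin\Omega$. The hypothesis gives $|d_j^*\theta|\le3\alpha h_j\|z\|$. By (8), each score differs from $|z_j|/h_j$ by at most $4\alpha\|z\|=\|z\|/(25B)$. By (7), some index has $|z_j|/h_j\ge\|z\|/(9B)$. Its score is larger than that of every index outside $S$.

(b) Take an $\epsilon_1$-net of the ball of radius 2 in $\mathcal V$. For each point $g$ of the net, put the set $J=\{j\notin\Omega:|d_j^*g|>2\epsilon_1h_j\}$ in $\mathcal J(\Omega)$. Some $g$ is within $\epsilon_1$ of $(r+\theta)/\|z\|$. For this $g$, (8) gives

$$\big|d_j^*g-z_j/\|z\|\big|\le2\epsilon_1h_j\qquad(j\notin\Omega).$$

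Hence $J\subseteq S$, and $|z_j|\le4\epsilon_1h_j\|z\|$ outside $J$. By (7), $\|z-z_J\|\le36B\epsilon_1\|z\|\le\alpha\|z\|/5$. $\square$

Part (b) requires branching, so we need a measure of progress that limits its use. Given a set $S_0$ of atoms already found, define for $J$ disjoint from $S_0$

$$\omega(J)=\sum_{j\in J}\big(w_j+\|\Pi_{S_0}d_j\|^2\big).$$

By Cauchy–Schwarz,

$$\|\Pi_{S_0}Dv\|\le\sqrt{\omega(J)}\,\|v\|\qquad\text{if }v\text{ is supported on }J. \tag{9}$$

**Lemma 6.** *If $\Omega\supseteq S_0$, $\omega(\Omega\setminus S_0)\le\beta$ and $z$ vanishes on $\Omega$, then*

$$\|\Pi_\Omega Dz\|\le2\|\Pi_{S_0}Dz\|+B\|z\|_{1,w}.$$

*Proof.* Let $J=\Omega\setminus S_0$ and $W=(I-\Pi_{S_0})D_J$, so that $\Pi_\Omega-\Pi_{S_0}$ projects onto the range of $W$. By (3) and (9),

$$W^*W=I+A_{JJ}-D_J^*\Pi_{S_0}D_J\succeq(1-B\beta-\beta)I\succeq I/2.$$

Moreover $W^*Dz=(Az)_J-(\Pi_{S_0}D_J)^*\Pi_{S_0}Dz$. Therefore

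$$\|(\Pi_\Omega-\Pi_{S_0})Dz\|\le\sqrt2\,\|W^*Dz\|\le\sqrt{2\beta}\,\big(B\|z\|_{1,w}+\|\Pi_{S_0}Dz\|\big).$$

The claim follows because $2\beta\le1$. $\square$

**Lemma 7.** *Suppose that $\sigma(x)\ge1/\kappa$, where $\kappa\ge1$. For $S_0\subseteq S$ put $\Lambda(S_0)=w(S_0)-\ln\det(D_{S_0}^*D_{S_0})$, with $\Lambda(\emptyset)=0$. Then*

$$\Lambda(S_0\cup J)\ge\Lambda(S_0)+\omega(J)\quad\text{for }J\subseteq S\setminus S_0,\qquad\Lambda(S)\le2+4B^2+32B^2\ln\kappa.$$

*Proof.* Adding $J$ multiplies the determinant by $\det(W^*W)$, where $W=(I-\Pi_{S_0})D_J$. By Hadamard's inequality this is at most $\prod_{j\in J}(1-\|\Pi_{S_0}d_j\|^2)$, which gives the first claim.

The eigenvalues $\lambda_i$ of $A_{SS}$ satisfy $\sum\lambda_i=0$, $\sum\lambda_i^2\le4B^2$ and $1+\lambda_i\ge\kappa^{-2}$. At most $16B^2$ of them are below $-1/2$. The others have a non-negative sum and satisfy $\ln(1+\lambda_i)\ge\lambda_i-\lambda_i^2$. Hence $\ln\det(D_S^*D_S)\ge-32B^2\ln\kappa-4B^2$. $\square$

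### 3.5. List recovery in DCT and local bases

We can now prove the main result.

**Proposition 4.** *Fix $\nu,L,C\ge1$. Let $D=[\Phi,\Psi]$, where $\Phi$ is a $\nu$-dimensional DCT of size $N$ and $\Psi$ is unitary with at most $L$ non-zero entries per row and column. There is a deterministic algorithm that, given $y\in\mathbb C^N$, $\eta\ge0$ and $\kappa\ge1$, returns a list of vectors in $\mathcal O((\kappa N)^\gamma)$ operations, where $\gamma$ is at most an absolute power of $2^\nu LC$. For every $(K_p,K_q)$-sparse $x$, with $1\le K_p,K_q\le N$, such that*

$$\|y-Dx\|\le\eta,\qquad K_pK_q\le CN,\qquad\text{and}\qquad\big(\sigma(x)\ge1/\kappa\ \text{ or }\ \|x\|\le\kappa\eta\big),$$

*the list contains a $(K_p,K_q)$-sparse $\hat x$ with $\|\hat x-x\|\le70\eta$.*

*Proof.* There are at most $N^2$ pairs $(K_p,K_q)$, and we treat each separately. Solutions with $\|x\|\le\kappa\eta$ are covered by $\mathrm{Refine}(0,70\kappa\eta,70\eta)$ if $\eta>0$, and by the zero vector if $\eta=0$. It remains to cover those with $\sigma(x)\ge1/\kappa$. Put

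$$\zeta=\frac{\epsilon_2}{14B^2},\qquad\Theta=\frac{1120\sqrt N}\zeta,\qquad n_1=\frac{2+4B^2+32B^2\ln\kappa}\beta,\qquad n_2=\frac8{\zeta^2}.$$

*The algorithm.* We explore a tree whose nodes are admissible sets, starting from $\emptyset$. At a node $S_0$, with $\omega$ defined relative to $S_0$, we do the following.

1. Set $\Omega_0=S_0$ and $\Omega_{i+1}=\Omega_i\cup\{j(\Omega_i)\}$. Stop when $\omega(\Omega_{i+1}\setminus S_0)>\beta$ or no index is left. Let $\Omega_n$ be the last set with $\omega(\Omega_n\setminus S_0)\le\beta$.
2. Unless $\Omega_n$ contains every index, make *cheap moves* to $\Omega_{n+1}$ and to $S_0\cup J$ for each $J\in\mathcal J(\Omega_n)$.
3. For each admissible $\Omega_i$ with $i\le n$, compute a least-squares fit $x'$ of $y$ supported on $\Omega_i$, and its residual $r=y-Dx'$.
   - If $\|r\|\le\Theta\eta$, output $x'$ when $\eta=0$, and output $\mathrm{Refine}(x',\kappa(\Theta+1)\eta,70\eta)$ when $\eta>0$.
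   - Otherwise let $R_1=\zeta\|r\|/(16\sqrt N)$, which exceeds $70\eta$. For each $\hat x$ in $\mathrm{Refine}(x',2\kappa\|r\|,R_1)$, make an *expensive move* to $S_0\cup\{j:|\hat x_j|>R_1\}$.

Moves to inadmissible sets are dropped. A path may contain at most $n_1$ cheap moves and $n_2$ expensive moves.

*Complexity.* Every call to Refine has $R_0/R_1=\mathcal O(\kappa\sqrt N)$. A node therefore costs $\mathcal O((\kappa N)^\gamma)$ operations and has at most that many expensive moves. It has at most $\exp(\mathrm{poly}(B))$ cheap moves. Since $n_1=\mathrm{poly}(B)(1+\ln\kappa)$ and $n_2=\mathrm{poly}(B)$, the number of nodes is at most

$$2^{n_1+n_2+1}\exp\big(n_1\,\mathrm{poly}(B)\big)\,\mathcal O\big((\kappa N)^\gamma\big)^{n_2}.$$

This gives the stated bound after enlarging $\gamma$.

*Correctness.* We claim that at every node $S_0\subseteq S$ at least one of the following holds:

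- (i) some output is within $70\eta$ of $x$;
- (ii) some cheap move adds a set $J\subseteq S\setminus S_0$ with $\omega(J)>\beta$;
- (iii) some expensive move adds a set $J\subseteq S\setminus S_0$ with $w(J)>\zeta^2/4$.

A sequence of such moves contains at most $n_1$ of type (ii), by Lemma 7. It contains at most $n_2$ of type (iii), since $w(S)\le2$. It thus stays in the tree and ends with (i). So it suffices to prove the claim.

Call $i\le n$ *good* if $\Omega_i\subseteq S$ and $z=x_{\Omega_i^c}$ is $\epsilon_2$-peaked with $\|\Pi_{S_0}Dz\|\le\alpha\|z\|$. For a good $i$, Lemma 6 gives $\|\Pi_{\Omega_i}Dz\|\le(2\alpha+\epsilon_2)\|z\|\le3\alpha\|z\|$. Since $w(\Omega_i)\le2+\beta\le3$, Lemma 5(a) gives $\Omega_{i+1}\subseteq S$. If all $i\le n$ are good, the move to $\Omega_{n+1}$ gives (ii).

Otherwise take the first $i$ that is not good. Then $\Omega_i\subseteq S$. Let $z=x_{\Omega_i^c}$, and let $x'$ and $r$ be as in step 3. The vector $x-x'$ is supported on $S$ and $D(x-x')=r-e$, so

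$$\|x-x'\|\le\kappa(\|r\|+\eta). \tag{10}$$

*Case 1: $\|r\|\le\Theta\eta$.* Then (10) gives (i), directly if $\eta=0$ and by Proposition 3 if $\eta>0$.

*Case 2: $\|r\|>\Theta\eta$ and $z$ is not $\epsilon_2$-peaked.* From $\|r\|\le\sqrt2\|z\|+\eta$ we get $\|z\|\ge\|r\|/2>0$, and hence $\sqrt N\eta\le\epsilon_2\|z\|/2$. As $z$ is not $\epsilon_2$-peaked, it follows that $\|z\|_{1,w}>\zeta\|z\|$. Let

$$F=\{j:\ |z_j|>\zeta\sqrt{w_j}\,\|z\|/4\}\subseteq S\setminus S_0.$$

The indices outside $F$ contribute at most $\zeta\|z\|/2$ to $\|z\|_{1,w}$, so $w(F)>\zeta^2/4$ by Cauchy–Schwarz. Also $|x_j|>2R_1$ on $F$. By (10) and Proposition 3, some $\hat x$ returned by Refine is within $R_1$ of $x$. The set $\{j:|\hat x_j|>R_1\}$ then contains $F$ and is contained in $S$. This gives (iii).

*Case 3: $z$ is $\epsilon_2$-peaked.* Since $i$ is not good, $\|\Pi_{S_0}Dz\|>\alpha\|z\|$. Let $z'=x_{\Omega_n^c}$. The difference $z-z'$ is a restriction of $z$ to a subset of $\Omega_n\setminus S_0$, and $\sqrt\beta=\alpha/4$. By (9),

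$$\|\Pi_{S_0}Dz'\|>\tfrac34\alpha\|z\|,\qquad\text{and hence}\qquad\|z'\|\ge\tfrac12\alpha\|z\|.$$

As $\|z'\|_{1,w}\le\|z\|_{1,w}$ and $2\epsilon_2/\alpha=\epsilon_1$, the vector $z'$ is $\epsilon_1$-peaked. Lemma 5(b) provides $J\in\mathcal J(\Omega_n)$ with $J\subseteq S\setminus\Omega_n$ and $\|z'-z'_J\|\le\alpha\|z\|/5$. Therefore

$$\|\Pi_{S_0}Dz'_J\|>\Big(\frac34-\frac{\sqrt2}5\Big)\alpha\|z\|>\sqrt\beta\,\|z'_J\|.$$

By (9), $\omega(J)>\beta$, which gives (ii). $\square$

**Remark 1.** A vector within $70\eta$ of a solution has residual at most $(1+70\sqrt2)\eta\le100\eta$. We may discard all other outputs, so that every listed vector fits the data to within $100\eta$.

**Remark 2.** Low coherence alone cannot give Proposition 4, and $\nu$ cannot be unbounded. Let $N=4^k$, let $\Phi=U_2^{\otimes2k}$ be the Walsh–Hadamard matrix, and let $\Psi=I$. The indicator $1_V$ of a $k$-dimensional subspace $V\subseteq\mathbb F_2^{2k}$ is a combination of $\sqrt N$ columns of $\Phi$. Thus $e_0=1_V-1_{V\setminus\{0\}}$ is a representation with $K_pK_q=N-\sqrt N$, and

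$$\sigma(x)^2\ge1-\sqrt{K_pK_q/N}\ge1/(2\sqrt N).$$

There are at least $2^{k^2}=N^{(\log_2N)/4}$ such subspaces, so no list of polynomial size exists.

## 4. THE DCT-HAAR CASE

We return to the dictionary of [6] and find the range in which (2) holds automatically. The proof applies the Donoho–Stark concentration argument [19] to the two types of Haar atom in turn.

**Lemma 8.** *Let $N$ be even and $D=[U_N,H_N]$. If $2K_pK_q<N$, every $(K_p,K_q)$-sparse $v$ satisfies $\|v\|\le4N^2\|Dv\|$. If $2K_pK_q=N$ and $K_p$ is odd, some non-zero $(K_p,K_q)$-sparse $v$ satisfies $Dv=0$.*

*Proof.* Write $v=(a,b)$, $T=\operatorname{supp}a$ and $\varepsilon=\|Dv\|=\|a+U_N^*H_Nb\|$. Let $b^\pm_i$ be the coefficient of $(e_{2i}\pm e_{2i+1})/\sqrt2$. With $\vartheta_\ell=\pi\ell/N$, define on $\mathbb Z_{2N}$

$$f^+(\ell)=\sum_ib_i^+\cos((2i+1)\vartheta_\ell),\qquad f^-(\ell)=\sum_ib_i^-\sin((2i+1)\vartheta_\ell).$$

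Orthogonality and Cauchy–Schwarz give

$$\sum_{\ell\in\mathbb Z_{2N}}|f^\pm(\ell)|^2=N\|b^\pm\|^2,\qquad|f^\pm(\ell)|^2\le\|b^\pm\|_0\,\|b^\pm\|^2, \tag{11}$$

where $\|\cdot\|_0$ counts the non-zero entries. By the addition formulas, $(U_N^*H_Nb)_\ell=\sqrt2\,\alpha_\ell\,g(\ell)$, where

$$g(\ell)=\cos(\vartheta_\ell/2)f^+(\ell)+\sin(\vartheta_\ell/2)f^-(\ell).$$

Since $g(N)=0$ and $\alpha_\ell^2\ge1/N$,

$$\sum_{0\le\ell\le N,\ \ell\notin T}|g(\ell)|^2\le N\varepsilon^2/2. \tag{12}$$

Suppose that $2K_pK_q<N$, so that $N-2K_pK_q\ge2$. We have $f^\pm(N-\ell)=\mp f^\pm(\ell)$, and therefore

$$|g(\ell)|^2+|g(N-\ell)|^2=|f^+(\ell)|^2+|f^-(\ell)|^2.$$

By (12), the sum of $|f^+|^2+|f^-|^2$ outside the set $\pm T\cup(N\pm T)$ is at most $2N\varepsilon^2$. This set has at most $4K_p$ points. One of $b^+,b^-$, call it $b'$, has at most $K_q/2$ non-zero entries. Then (11) gives

$$N\|b'\|^2\le2K_pK_q\|b'\|^2+2N\varepsilon^2,\qquad\text{so}\qquad\|b'\|^2\le N\varepsilon^2.$$

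Now replace $b'$ by zero, which changes $\varepsilon$ to some $\varepsilon'\le2\sqrt N\varepsilon$. Let $b''$ be the remaining part of $b$, and let $f$ be the corresponding function $f^+$ or $f^-$. For the new $g$ we have $|f(\ell)|\le N|g(\ell)|$ for $0\le\ell<N$, because $\sin(\pi/(2N))\ge1/N$ and $f^-(0)=0$. The pairs $\{0,N\}$ and $\{\ell,-\ell\}$, $0<\ell<N$, partition $\mathbb Z_{2N}$, and $|f|$ is constant on each pair. Thus (11) and (12) give

$$N\|b''\|^2\le2K_pK_q\|b''\|^2+N^3\varepsilon'^2,\qquad\text{so}\qquad\|b''\|^2\le2N^4\varepsilon^2.$$

Hence $\|b\|\le\sqrt3N^2\varepsilon$. Since $\|a\|\le\|b\|+\varepsilon$, we get $\|v\|\le4N^2\varepsilon$.

Finally, let $N=2K_pK_q$ with $K_p$ odd. Take $b^-=0$, and let $b^+$ be the indicator of the $K_q$ indices $i$ with $2i+1=K_p(2m+1)$, $0\le m<K_q$. Then

$$f^+(\ell)=\sum_{m=0}^{K_q-1}\cos\frac{(2m+1)\pi\ell}{2K_q}$$

vanishes unless $2K_q$ divides $\ell$. So $a=-U_N^*H_Nb$ has at most $K_p$ non-zero entries, and $Dv=0$. $\square$

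**Proposition 5.** *Let $N$ be even and $D=[U_N,H_N]$. Given any $y\in\mathbb C^N$ and $\eta\ge0$, a deterministic algorithm, using a number of operations polynomial in $N$, returns a list that comes within $70\eta$ of every $(K_p,K_q)$-sparse $x$ such that*

$$\|y-Dx\|\le\eta\qquad\text{and}\qquad2K_pK_q<N.$$

*For $\eta=0$ it finds all these solutions exactly.*

*Proof.* By Lemma 8, $\sigma(x)\ge1/(4N^2)$. Apply Proposition 4 with $\nu=1$, $L=2$, $C=1$ and $\kappa=4N^2$. If $K_p$ or $K_q$ is zero, replace it by 1, which keeps the product at most $N$. $\square$

**Remark 3.** The strict inequality in Proposition 5 cannot be relaxed for any even $N$. The null vector $v$ of Lemma 8, available for instance with $K_p=1$, gives a whole line of solutions with $2K_pK_q=N$. The same vector shows that the list in Proposition 4 must grow polynomially with $\kappa$. For $y=0$ and $\eta>0$, the multiples of $v$ of norm at most $\kappa\eta$ form a disc of solutions. Covering it takes at least $(\kappa/70)^2$ balls of radius $70\eta$.

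## 5. CONCLUSIONS

For every fixed $C$, the representations with $K_pK_q\le CN$ in a DCT and a local basis can be listed in polynomial time, with error at most 70 times the noise level, as long as they satisfy (2) with $\kappa$ polynomial in $N$. This covers images as well as one-dimensional signals. For the DCT and one-level Haar bases in one dimension, the guarantee is unconditional when $2K_pK_q<N$, and the constant 2 is optimal.

The algorithm establishes polynomial complexity but is not practical, since its exponent and constants are very large. ProSparse remains much faster on noiseless signals within its own range. Our analysis does not cover redundant DCT frames or Haar bases with an unbounded number of levels.
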